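# Message Complexity of Query Evaluation in P2P Networks of Taxonomy-based Sources: Algorithms and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many messages, each carrying at most one set of objects, are needed to answer a query in a peer-to-peer network of taxonomy-based sources. Let $p$ be the number of peers and $a$ the number of terms that occur in tails of articulations. The procedure of Meghini, Tzitzikas and Analyti may send a number of messages exponential in $a$, and fixpoint iteration sends $O(pa^2)$. We first give a procedure that sends $O(pa\log a)$ messages on every network, cyclic or not. We then prove two worst-case lower bounds, for $a$ a multiple of $p$. Deterministic asynchronous procedures whose message headers have at most one bit per object need $\Omega(pa\log(a/p))$ messages, so ours is optimal among them when $p\le a^{1-\varepsilon}$. Procedures that form their sets by unions and intersections alone need $\Omega(pa^2)$ messages, even with unlimited local computation. This bound is tight. It is proved on networks of size $2^{O(\sqrt a\log a)}$; on networks of polynomial size we obtain $\Omega(pa^2/\log^5a)$.

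## 1 Introduction

Suppose that $p$ peers index a common collection of objects, each with its own terms. A peer relates its terms by rules such as $\mathtt{Animal}\wedge\mathtt{Flying}\preceq\mathtt{Bird}$. It may also have *articulations*, which are rules whose left-hand sides use the terms of another peer. Call a term *exported* if it is used in this way, and let $a$ be the number of exported terms. A user asks one peer for all objects that fall under a term, and the peers exchange sets of objects until the answer is known. Our question is how many sets they have to exchange.

This model is due to Meghini, Tzitzikas and Analyti [14]. Their main result is a distributed evaluation procedure that is correct in the presence of cycles. It sends two messages per call of an underlying recursion, which can amount to more than $2^{a/2}$ messages. The later study [15] is built on the same recursion. Standard fixpoint iteration [1] lowers the count to $O(pa^2)$, the best earlier bound in terms of $p$ and $a$ that we know of. In this paper,

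- we give a procedure that sends $O(pa\log a)$ messages, regardless of the size of the local taxonomies and of the number of objects (Proposition 2);
- we show that deterministic asynchronous procedures, with headers of at most one bit per object, need $\Omega(pa\log(a/p))$ messages in the worst case (Proposition 3);
- we show that procedures using only unions and intersections, such as that of [14] and fixpoint iteration, need $\Omega(pa^2)$ messages on some networks of size $2^{O(\sqrt a\log a)}$, and $\Omega(pa^2/\log^5a)$ on some networks of polynomial size (Proposition 4).

The lower bounds are stated for $a$ a multiple of $p$. The last one is the main technical result. It shows that the new procedure gains a factor of order $a/\log a$, in the worst case, over every method that uses only unions and intersections, however that method rewrites, schedules or routes the query.

Section 2 recalls the earlier methods and Section 3 fixes the model. Section 4 presents the procedure and Section 5 the lower bounds. Section 6 discusses related work and the origin of the techniques, and Section 7 concludes. We write $\log$ for the binary logarithm.

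## 2 Background

The procedure of [14] evaluates a term $x$ top-down. For each rule with head $x$ whose tail avoids the current recursion path, it asks for the terms of the tail and intersects the replies. It returns the union of these intersections and of the objects stored under $x$.

A term is thus evaluated once for each path that leads to it. Following an example of [14], take the rules
$$u_i\wedge v_i\preceq u_{i+1},\qquad u_i\wedge v_i\preceq v_{i+1}\quad(1\le i<r),\qquad u_r\wedge v_r\preceq t,$$
and assign the layers $\{u_1,v_1\},\dots,\{u_r,v_r\},\{t\}$ alternately to two peers. Then $a=2r$, and the query $t$ causes more than $2^{a/2}$ messages.

Bottom-up evaluation avoids the repetition. The peers send each other the current extensions of their exported terms until nothing changes. Its cost comes from the fact that different objects can acquire the exported terms in different orders. Every extension may then grow in every round, and has to be sent again.

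## 3 Networks of information sources

This section introduces networks and the way in which their communication is counted.

### 3.1 The model

As shown in [14], one may assume that every subsumption relates a conjunction of terms to a single term, and that the query is a term. We start from this form.

**Definition 1 (Network).** A *network* consists of a finite set $\mathit{Obj}$ of objects and $p\ge2$ peers. Each peer $P$ has

- a finite terminology $T_P$, disjoint from those of the other peers, whose terms it *owns*;
- an interpretation $I(u)\subseteq\mathit{Obj}$ for each $u\in T_P$;
- finitely many rules $u_1\wedge\dots\wedge u_r\preceq v$, with $r\ge1$ and $v\in T_P$. The *tail* terms $u_i$ may be owned by any peer.

The *size* of the network is the number of terms, plus the total length of the rules, plus $|\mathit{Obj}|$. □

**Definition 2 (Answer).** For an object $o$, let $cl(o)$ be the smallest set of terms that contains $\{u\mid o\in I(u)\}$ and is closed under all rules. The *answer* to a term $t$ is $\mathit{ans}(t)=\{o\mid t\in cl(o)\}$. □

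This is the minimal-model semantics of [14]. The query $t$ is posed to its owner, which we call the *root*.

**Definition 3 (Interface).** Peer $P$ *imports* a term $u\notin T_P$ if $u$ occurs in the tail of a rule of $P$. A term is *exported* if some peer imports it. We write $X$ for the set of exported terms and put $a=|X|$ and $a_P=|X\cap T_P|$. The number of terms that $P$ imports is $w_P$, and $w=\sum_Pw_P$. □

Peers that cannot be reached from the root by following imports do not affect the answer, and we leave them out. Hence $p-1\le a\le w\le(p-1)a$. We assume $a\ge2$.

For $K\subseteq X$, let $cl_P(o,K)$ be the closure, under the rules of $P$, of the terms $u\in T_P$ with $o\in I(u)$ together with the terms of $K$ that $P$ imports. Put
$$\Phi_o(K)=\bigcup_P\big(cl_P(o,K)\cap T_P\cap X\big).$$
These are the exported terms that their owners can derive for $o$ once $K$ is known. Clearly $\Phi_o$ is monotone.

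**Lemma 1.** If $K\subseteq cl(o)$, then $\Phi_o(K)\subseteq cl(o)$. If moreover $\Phi_o(K)\subseteq K$, then $cl(o)\cap T_P=cl_P(o,K)\cap T_P$ for every peer $P$.

*Proof.* Let $C=\bigcup_P(cl_P(o,K)\cap T_P)$. From $K\subseteq cl(o)$ we get $C\subseteq cl(o)$, which gives the first claim.

Now let $\Phi_o(K)\subseteq K$, and take a rule of $P$ whose tail lies in $C$. The tail terms owned by $P$ lie in $cl_P(o,K)$. The others are imported by $P$ and lie in $C\cap X=\Phi_o(K)\subseteq K$, so they lie in $cl_P(o,K)$ too. Hence the head is in $C$. Thus $C$ is closed under all rules. It contains every $u$ with $o\in I(u)$, and so $C=cl(o)$. □

### 3.2 Messages

A peer can send messages to any peer whose identifier it knows. Delivery is reliable and asynchronous. Like the Ask and Tell messages of [14], a *message* consists of a *header* and at most one set of objects, its *payload*. A packet that bundles several sets therefore counts as several messages. The cost of an execution is its number of messages; local computation is free.

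**Definition 4 (Monotone execution).** The sets *available* to a peer at a given moment are the interpretations of its own terms and the payloads it has received so far. An execution is *monotone* if every payload, and the answer, is a union of intersections of sets available to the peer that produces it. The sets $\emptyset$ and $\mathit{Obj}$ are also allowed. □

The definition does not restrict the headers or the size of the expressions. Nor does it restrict how the expressions, recipients and sending times are chosen, which may depend on all rules and all data. The executions of the procedure recalled in Section 2 are monotone. So is any evaluation, by unions and intersections, of a rewriting of the query.

## 4 Network query evaluation

We first describe a set-up phase and record the cost of fixpoint iteration. The new procedure and its analysis follow.

### 4.1 Set-up and fixpoint iteration

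In the *set-up phase*, the root sends one request to each peer that it learns of. The peer replies with the number of its imported terms, and with their names and owners, one term per message. When all replies have arrived, the root tells each peer the value of $a$, and which of its terms are imported by whom, one pair per message. This takes $O(w)$ messages without payloads.

The root and each peer $P$ now agree on a numbering $1,\dots,a_P$ of the exports of $P$ and a numbering $1,\dots,w_P$ of its imports.

The following bound is folklore.

**Proposition 1.** Every query can be answered by a monotone execution with $O(aw)$, and hence $O(pa^2)$, messages.

*Proof.* After the set-up, perform $a$ rounds. In each, every peer applies its rules to its current sets until they are stable, and sends the set of each exported term to each importer. The terms delivered for $o$ in round $j$ form the set $K_j=\Phi_o(K_{j-1})$, where $K_0=\emptyset$. These sets increase within $X$, so $\Phi_o(K_a)=K_a$. By Lemma 1, a last local computation at the root gives the answer. □

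### 4.2 The procedure

The new procedure passes on only one term per object in each round. This lets the terms for all objects be written in binary across a few sets.

**Definition 5 (Slices).** The *slices* of a function $f:\mathit{Obj}\to\{0,\dots,r\}$ are the $\lceil\log(r+1)\rceil$ sets $\{o\mid\text{bit }j\text{ of }f(o)\text{ is }1\}$. □

The slices determine $f$. The value $0$ will mean "no term", so a peer need not know of objects that it has never seen.

For each object $o$, the root keeps a set $K(o)$ of *announced* terms and a queue $\mathit{pool}(o)$, both initially empty. Each peer $P$, including the root, maintains $cl_P(o,K(o))$. For this it needs only the announced terms that it imports. Whenever an exported term of $T_P$ enters this closure, at the start or later, $P$ appends it to a queue $\mathit{out}_P(o)$.

```
Sliced(t : term)
 1. run the set-up phase; each P computes cl_P(o, ∅) for its objects o
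 2. repeat a times
 3.    each peer P:
 4.       for each o, if out_P(o) is empty then f_P(o) ← 0
 5.          else remove its first term u;  f_P(o) ← export number of u
 6.       send the slices of f_P to the root
 7.    the root, once it has all slices of this round:
 8.       for each o, append the reported terms to pool(o)
 9.       for each o with pool(o) non-empty,
             move its first term x(o) to K(o)
10.       for each P and o, g_P(o) ← import number of x(o) at P
             (0 if no term was moved, or if P does not import it)
11.       send the slices of g_P to P
12.    each peer P, once it has its slices:
             update cl_P(o, K(o)) and out_P(o) for each o
13. the root returns { o | t ∈ cl_root(o, K(o)) }
```

The header of a slice holds the query identifier, the round and the bit position. What the root sends to itself is handled locally. No rule leaves its peer and no termination test is needed. The root does learn the answers to all exported terms.

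As an example, let $P$ export three terms, and let the queues of $o_1,o_2,o_3$ begin with terms $1,2,3$ respectively. On line 6, $P$ sends $\{o_1,o_3\}$ and $\{o_2,o_3\}$. If term $1$ had also been derived for $o_2$ and queued first, $o_2$ would be in the first slice and not in the second. More data can thus remove an object from a payload, and the procedure is in general not monotone.

### 4.3 Correctness and complexity

**Proposition 2.** On every network, Sliced$(t)$ returns $\mathit{ans}(t)$ and sends
$$O\big(pa\log(2+w/p)\big)$$
messages, which is $O(pa\log a)$. Each header holds a constant number of names and counters.

*Proof.* Fix an object $o$. At the beginning of every round, the queues $\mathit{out}_P(o)$, the queue $\mathit{pool}(o)$ and the set $K(o)$ partition $\Phi_o(K(o))$. Indeed, a term enters its owner's queue once, when it is derived, and afterwards it only moves to the pool and then to $K(o)$. By Lemma 1 and induction, $K(o)\subseteq cl(o)$ at all times.

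We claim that $\Phi_o(K(o))\subseteq K(o)$ at the end. If every round announces a term for $o$, then $K(o)=X$ and the claim is trivial. Otherwise, in some round the pool is empty on line 9. All queues for $o$ were then empty at the beginning of that round, so $\Phi_o(K(o))=K(o)$, and nothing changes for $o$ afterwards. This proves the claim. By Lemma 1, line 13 returns $o$ exactly when $t\in cl(o)$.

By concavity of the logarithm and $\sum_Pa_P=a\le w$, one round sends at most
$$\sum_P\big(\lceil\log(a_P+1)\rceil+\lceil\log(w_P+1)\rceil\big)\le2p\big(1+\log(1+w/p)\big)$$
messages. There are $a$ rounds, the set-up costs $O(w)$, and $w\le pa$. □

The local work is also small. With one counter per rule and object, as in [4], all updates of $cl_P(o,K(o))$ together take time linear in the size of the terminology and rules of $P$.

## 5 Optimality issues

Both lower bounds use one construction, which we present first. We then consider arbitrary payloads, and finally monotone executions.

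### 5.1 The hard networks

Let $a=pn$, and let $X$ consist of $n$ terms for each of $p$ peers. Let $\mathcal W$ be a family of non-empty subsets of $X$ whose union is $X$.

**Definition 6 (Networks over $\mathcal W$).** In a *network over $\mathcal W$*, each peer $P$ has two further terms $c^P_W$ and $d^P_W$ for every $W\in\mathcal W$. Its rules are
$$d^P_W\preceq c^P_W,\qquad u\preceq c^P_W\quad(u\in W),\qquad\bigwedge_{W\ni v}c^P_W\preceq v\quad(v\in X\cap T_P).$$
The root also has the query term $t$ and the rule $\bigwedge_{W\in\mathcal W}c^{\mathrm{root}}_W\preceq t$. Only the terms $d^P_W$ may have non-empty interpretations. □

The exported terms are exactly those of $X$, and every articulation relates one term to one term.

An *order* is a linear order of $X$. For an order $\pi$ and $W\in\mathcal W$, let $\mathit{own}(\pi,W)$ be the owner of the first term of $W$ in $\pi$. An object $o$ *follows* $\pi$ if, for all $P$ and $W$,
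$$o\in I(d^P_W)\iff P=\mathit{own}(\pi,W).$$
It is *blocked by* $W$ if $o\notin I(d^P_W)$ for every $P$.

**Lemma 2.** An object that follows an order is in $\mathit{ans}(t)$. An object that is blocked by some $W$ is not.

*Proof.* Let $o$ follow $\pi$. We show by induction along $\pi$ that each $v\in X$ is in $cl(o)$. Let $P$ own $v$ and let $W\ni v$. If $v$ is the first term of $W$, then $d^P_W\in cl(o)$. Otherwise an earlier term of $W$ is in $cl(o)$. In both cases $c^P_W\in cl(o)$, so the rule for $v$ applies. Once $X\subseteq cl(o)$, all terms $c^P_W$ are derived, and then $t$.

Let $o$ be blocked by $W$. Consider the set formed by $t$, the terms of $W$, and the terms $c^P_W,d^P_W$ of all peers. No interpretation of these terms contains $o$, and every rule with its head in this set has a tail term in it. Hence the set is disjoint from $cl(o)$. □

### 5.2 Arbitrary payloads

In a *deterministic asynchronous procedure*, the actions of a peer are determined by its own interpretation and the sequence of messages it has received. All peers may know $\mathit{Obj}$ and all rules. The procedure must terminate with the correct answer for every interpretation and every order of delivery.

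**Proposition 3.** Let $p,n\ge2$, $a=pn$ and $N\ge p$. There are rules of total length $O(pa^2)$, on $p$ peers and with $a$ exported terms, with the following property. Every deterministic asynchronous procedure with headers of at most $N$ bits sends at least $\frac1{80}pa\log n$ messages in some execution, on some interpretation over $N$ objects.

*Proof.* Let $\mathcal W$ consist of all pairs of terms of $X$ with different owners. Number the peers, and call an order *regular* if its $j$-th term is owned by peer $j \bmod p$, for every $j$. There are $(n!)^p$ regular orders.

Fix a peer $P$. In a regular order, the position of a term of $P$ is determined by the number of foreign terms before it. The position of a foreign term is determined by its owner and the number of terms of $P$ before it. So two distinct regular orders disagree on some pair of terms, exactly one of which is owned by $P$.

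An *assignment* gives each of the $N$ objects a regular order to follow. There are $D=(n!)^{pN}$ assignments, and by Lemma 2 the answer is $\mathit{Obj}$ for all of them. Fix one execution for each. The *history* of $P$ is the sequence of messages that it sends and receives, each with its direction and its other endpoint.

We claim that distinct assignments $\sigma,\sigma'$ give $P$ distinct histories. Suppose not, and choose $o$ with $\sigma(o)\ne\sigma'(o)$. Exchanging $\sigma$ and $\sigma'$ if necessary, there are $v\in X\cap T_P$ and $u\in X\setminus T_P$ such that $u$ precedes $v$ in $\sigma(o)$ and $v$ precedes $u$ in $\sigma'(o)$. Give $P$ its interpretation under $\sigma$, and all other peers their interpretations under $\sigma'$. Since the two histories of $P$ agree, the message exchange fixed for $\sigma'$ is also a legal exchange on this mixed input. In it the root has the data and the history of one of the two original executions, so it returns $\mathit{Obj}$. But $o$ is blocked by $\{u,v\}$, which contradicts Lemma 2.

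An entry of a history has at most $2p\cdot2^{N+1}\cdot2^{N+1}<2^{5N}$ possible values. Hence there are at most $2^{5N\ell}$ histories of length at most $\ell$. For $\ell=p\log(n!)/10$ this bound is $\sqrt D\le D/2$. The average length of the history of $P$ is therefore at least $\ell/2$.

This holds for every peer, and each message is counted twice. So the average execution has at least $p\ell/4$ messages. Since $n!\ge n^{n/2}$, this is at least $\frac1{80}pa\log n$. □

### 5.3 Unions and intersections

**Proposition 4.** There is a constant $c>0$ such that the following holds for all sufficiently large $a$ and every $p\ge2$ that divides $a$. There are networks with $p$ peers and $a$ exported terms, each with a query $t$, such that:

1. the first has size $2^{O(\sqrt a\log a)}$, and every monotone execution on it that returns $\mathit{ans}(t)$ has at least $c\,pa^2$ messages;
2. the second has size $a^{O(1)}$, and every monotone execution on it that returns $\mathit{ans}(t)$ has at least $c\,pa^2/\log^5a$ messages.

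The proof occupies the rest of this section. We turn an execution into a combinatorial object called a scheme. We then show that a short scheme fails on a random order, provided that $\mathcal W$ is well spread. Finally, we construct such families.

#### 5.3.1 Schemes

**Definition 7 (Scheme).** A *scheme* of length $L$ is a sequence $(s_i,r_i,B_i)$, $1\le i\le L$. Here $s_i$ is a peer, $r_i$ is a peer or the user, and $B_i\subseteq\mathcal W$. A set $J\subseteq\{1,\dots,L\}$ is a *witness* for an order $\pi$ if, for every $W\in\mathcal W$:

- **(W1)** $W\in B_i$ for some $i\in J$;
- **(W2)** if $i\in J$, $W\in B_i$ and $s_i\ne\mathit{own}(\pi,W)$, then some $j\in J$ with $j<i$ has $W\in B_j$ and $r_j=s_i$.

The scheme *serves* $\pi$ if there is a witness for $\pi$. □

Condition (W2) implies:

- **(W3)** the least $i\in J$ with $W\in B_i$ has $s_i=\mathit{own}(\pi,W)$.

For a set $\Pi$ of orders, let $\mathcal N(\mathcal W,\Pi)$ be the network over $\mathcal W$ with the following objects. For each $\pi\in\Pi$ there is an object $o_\pi$ that follows $\pi$. For each $W\in\mathcal W$ there is an object $o_W$, which lies in $I(d^P_{W'})$ exactly when $W'\ne W$.

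**Lemma 3.** If a monotone execution with $S$ messages returns $\mathit{ans}(t)$ on $\mathcal N(\mathcal W,\Pi)$, then some scheme of length $S+1$ serves every order in $\Pi$.

*Proof.* List the messages in the order in which they are sent, and append the answer as a message from the root to the user. Let $s_i$, $r_i$ and $Z_i$ be the sender, recipient and payload of message $i$, with $Z_i=\emptyset$ if there is no payload. Put $B_i=\{W\mid o_W\notin Z_i\}$. For $\pi\in\Pi$ we show that $J=\{i\mid o_\pi\in Z_i\}$ is a witness.

Fix $W$, and say that a set *separates* if it contains $o_\pi$ but not $o_W$. Thus $Z_i$ separates exactly when $i\in J$ and $W\in B_i$. The answer separates by Lemma 2, which gives (W1).

If a union of intersections separates, so does one of its operands. The only interpretation that separates is $I(d^P_W)$ for $P=\mathit{own}(\pi,W)$. Any other peer can therefore send a separating set only after it has received one. This is (W2). □

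#### 5.3.2 Random orders

Divide the peers into $\lfloor p/2\rfloor$ *left* peers and $\lceil p/2\rceil$ *right* peers. This divides $X$ into two *sides*, each with at least $a/3$ terms. Call $Y\subseteq X$ *large* if it has at least $a/6$ terms on each side. For a family $F$ of subsets of $X$, write $F[Y]=\{W\in F\mid W\subseteq Y\}$.

Given an integer $1\le k\le a/6$, let $\mathcal K$ be the family of all subsets of $X$ with exactly $k$ terms on each side. Given also a number $q\in(0,1]$, define the *weight* of $F\subseteq\mathcal K[Y]$, for large $Y$, by
$$\mu_Y(F)=\frac{|F|}{q\,|\mathcal K[Y]|}.$$
For $q=1$ this is the uniform probability on $\mathcal K[Y]$. Smaller values of $q$ are needed only for networks of polynomial size. Throughout, $\delta=a^{-3}$.

**Definition 8 (Spread family).** Let $b,h$ be positive integers. A term is *heavy* for a family $F$ if it lies in more than $|F|/(2b)$ members of $F$. A family $\mathcal W$ with union $X$ is *$(b,h)$-spread* if, for some $k$ and $q$, we have $\mathcal W\subseteq\mathcal K$ and the following hold for every large $Y$:

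- **(C1)** $\mu_Y(\mathcal W[Y])\ge1/2$;
- **(C2)** if $F\subseteq\mathcal W[Y]$ and $\mu_Y(F)\ge\delta/2$, then, for either side of $Y$, a uniformly random $b$-subset of that side is disjoint from all members of $F$ with probability at most $a^{-2}$;
- **(C3)** if $F\subseteq\mathcal W[Y]$ and $\mu_Y(F)\ge\delta$, then at most $h$ terms are heavy for $F$. □

The next lemma reveals an order $2b$ terms at a time. Apart from rare events, a scheme gets past these terms only by means of a message that is concentrated on one of the first $b$ and also involves an owner of one of the last $b$. For constant $b$ and $h$, a given message does both with probability $O(1/(pa))$.

**Lemma 4.** Let $\mathcal W$ be $(b,h)$-spread, and suppose that
$$M=\left\lfloor\frac{pa}{600\,b^2h}\right\rfloor\qquad\text{and}\qquad R=\left\lfloor\frac a{6b}\right\rfloor$$
are positive. There is a distribution on orders such that every scheme of length at most $MR/2$ serves a random order with probability at most $1/2$.

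*Proof.* The order is drawn in $R$ stages. Each stage appends a uniformly random set $U$ of $b$ unused left terms, and then a uniformly random set $V$ of $b$ unused right terms. The terms within each set, and those left over at the end, are arranged by name. This distribution does not depend on any scheme. The set $Y$ of unused terms stays large throughout the stages, because $Rb\le a/6$.

Fix a scheme of length at most $MR/2$. Along with the drawing we maintain an integer $\tau$, initially $0$, and a family $\mathcal A\subseteq\mathcal W[Y]$, initially $\mathcal W$. They satisfy the following invariant.

> $(*)$ For every order $\pi$ that begins with the terms drawn so far, every witness $J$ for $\pi$, and every $i\in J$ with $i\le\tau$, we have $B_i\cap\mathcal A=\emptyset$.

*One stage.* The *window* of the stage consists of the indices $i$ of the scheme with $\tau<i\le\tau+M$. To *prune* a family $F\subseteq\mathcal W[Y]$ relative to $Y$, repeat the following as long as possible: choose $i$ in the window with $0<\mu_Y(B_i\cap F)<\delta$, and delete $B_i\cap F$ from $F$. Each index is chosen at most once, so the deleted weight is at most $M\delta$. Afterwards, for each $i$ in the window, $B_i\cap F$ is empty or has weight at least $\delta$.

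The stage has three steps.

1. Prune $\mathcal A$ relative to $Y$, obtaining $\mathcal A_1$.
2. Draw $U$ and put $Y'=Y\setminus U$. Prune $\mathcal A_1[Y']$ relative to $Y'$, obtaining $\mathcal A_2$.
3. Draw $V$. The new values of $Y$ and $\mathcal A$ are $Y'\setminus V$ and $\mathcal A_2[Y'\setminus V]$.

Let $G$ be the set of owners of the terms of $V$. An index $i$ *touches* $G$ if $s_i\in G$ or $r_i\in G$. The stage *succeeds* if every $i$ in the window satisfies both of the following.

- **(S1)** If $i$ touches $G$ and $B_i\cap\mathcal A_1\ne\emptyset$, then $B_i\cap\mathcal A_1$ has a member that meets $U$, and also a member that avoids $U$ and meets $V$.
- **(S2)** If $B_i\cap\mathcal A_2\ne\emptyset$, then $B_i\cap\mathcal A_2$ has a member that meets $V$.

On success we increase $\tau$ by $M$. On failure we leave it unchanged.

*The invariant is preserved.* This is clear on failure, since $\mathcal A$ only shrinks. Suppose that the stage succeeds. Let $\pi$ begin with the terms drawn so far, including $U$ and $V$, and let $J$ be a witness for $\pi$.

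The members of $\mathcal A_1$ avoid all terms drawn in earlier stages. Hence, if $W\in\mathcal A_1$ meets $U$, then $\mathit{own}(\pi,W)$ is a left peer and is not in $G$. If it avoids $U$ and meets $V$, then $\mathit{own}(\pi,W)\in G$. We first show:

> $(**)$ No $i\in J$ with $i\le\tau+M$ touches $G$ and has $B_i\cap\mathcal A_1\ne\emptyset$.

Otherwise take the least such $i$. By $(*)$ it lies in the window, so (S1) applies.

- If $s_i\in G$, choose $W\in B_i\cap\mathcal A_1$ that meets $U$. Then $s_i\ne\mathit{own}(\pi,W)$. By (W2), some $j\in J$ with $j<i$ has $W\in B_j$ and $r_j=s_i\in G$.
- If $s_i\notin G$, choose $W\in B_i\cap\mathcal A_1$ that avoids $U$ and meets $V$. By (W3), the least $j\in J$ with $W\in B_j$ has $s_j\in G$. In particular $j\ne i$, so $j<i$.

In both cases $j$ contradicts the minimality of $i$. This proves $(**)$.

Now suppose that some $i\in J$ in the window has $B_i\cap\mathcal A_2\ne\emptyset$. By (S2), some $W\in B_i\cap\mathcal A_2$ meets $V$. This $W$ lies in $\mathcal A_1$ and avoids $U$. By (W3), the least $j\in J$ with $W\in B_j$ has $s_j\in G$. Since $j\le i$, this contradicts $(**)$. So $(*)$ holds for the new values of $\tau$ and $\mathcal A$.

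*A stage fails with probability at most $1/8$.* Condition on the earlier stages. This fixes $Y$, the window and $\mathcal A_1$. The sets $U$ and $V$ are independent, and each term of $Y$ is drawn with probability at most $6b/a$. Fix $i$ in the window and put $F=B_i\cap\mathcal A_1$. If $F$ is empty, (S1) holds for $i$. Otherwise $\mu_Y(F)\ge\delta$, and (S1) can fail only through one of three events.

- The index $i$ touches $G$, and $U$ contains a term that is heavy for $F$. The first condition depends only on $V$ and has probability at most $2n\cdot6b/a=12b/p$. The second depends only on $U$ and, by (C3), has probability at most $6bh/a$. So this event has probability at most $72b^2h/(pa)$.
- The set $U$ meets no member of $F$. By (C2), this has probability at most $a^{-2}$.
- The set $U$ contains no heavy term, and $V$ meets no member of $F[Y']$. For any such $U$ we have $|F[Y']|\ge|F|/2$, and hence $\mu_{Y'}(F[Y'])\ge\delta/2$. By (C2), this event has probability at most $a^{-2}$.

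The family $B_i\cap\mathcal A_2$ is fixed before $V$ is drawn, and it is empty or has $\mu_{Y'}$-weight at least $\delta$. By (C2), condition (S2) fails for $i$ with probability at most $a^{-2}$. Summing over the window and using $p\le a$, the stage fails with probability at most
$$M\left(\frac{72b^2h}{pa}+\frac3{a^2}\right)\le\frac{72+3}{600}=\frac18 .$$
By Markov's inequality, more than $R/2$ stages fail with probability at most $1/4$.

*The final family is rarely empty.* Suppose that a random $b$-set is removed from a side of $Y$ with $y$ terms, leaving $Y'$. A fixed $W\in\mathcal K[Y]$ avoids the removed set with probability
$$\binom{y-k}{b}\Big/\binom yb=\binom{y-b}{k}\Big/\binom yk=\frac{|\mathcal K[Y']|}{|\mathcal K[Y]|}.$$
Hence the expectation of $\mu_{Y'}(F[Y'])$ is $\mu_Y(F)$, for every $F\subseteq\mathcal K[Y]$ that is fixed before the draw.

Let $Y^*$ be the set of unused terms after the last stage, and let $E$ be the family of all sets deleted by pruning. There are $2R$ prunings, and each deletes weight at most $M\delta$. Applying the identity above to all subsequent draws shows that $\mu_{Y^*}(E[Y^*])$ has expectation at most $2RM\delta\le1/1800$.

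The final $\mathcal A$ equals $\mathcal W[Y^*]\setminus E$. If it is empty, then $\mu_{Y^*}(E[Y^*])\ge1/2$ by (C1). This has probability at most $1/900$.

*Conclusion.* With probability greater than $1/2$, at least $R/2$ stages succeed and the final $\mathcal A$ is non-empty. In that case $\tau\ge MR/2$ is at least the length of the scheme. By $(*)$, a witness for the resulting order would violate (W1) for every $W\in\mathcal A$. So the order is not served. □

#### 5.3.3 Spread families

**Lemma 5.** For all sufficiently large $a$:

1. there is a $(5,140)$-spread family with at most $a^{2\sqrt a}$ members;
2. there is a $(b,h)$-spread family with $a^{O(1)}$ members, where $b=O(\log a)$ and $h=O(\log^2a)$.

*Proof of part 1.* Take $k=\lfloor\sqrt a\rfloor$, $q=1$ and $\mathcal W=\mathcal K$. Condition (C1) is trivial.

For (C2), let $\theta$ be the fraction of the terms on the given side of $Y$ that lie in no member of $F$. Then $\delta/2\le\mu_Y(F)\le(1-\theta)^k$, so $\theta\le\ln(2a^3)/k$. The probability in question is at most $\theta^5$, which is at most $a^{-2}$ for large $a$.

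For (C3), suppose that $H$ is a set of $140$ heavy terms. Each lies in more than a tenth of the members of $F$, so the average of $|W\cap H|$ over $F$ exceeds $14$. Since $|W\cap H|\le140$, at least a twentieth of the members of $F$ have $|W\cap H|\ge7$. Seven given terms all lie in a uniformly random member of $\mathcal K[Y]$ with probability at most $(6k/a)^7$. Therefore
$$\frac{a^{-3}}{20}\le\binom{140}{7}\left(\frac6{\sqrt a}\right)^7,$$
which is false for large $a$.

*Proof of part 2.* Take
$$k=\lceil6\log a\rceil,\qquad b=\lceil2\log a\rceil,\qquad h=4kb,\qquad q=\frac{10a\cdot24^{2k}}{|\mathcal K|}.$$
Since $|\mathcal K|\ge(a/(3k))^{2k}$, we have $q\le1$ for large $a$. Put each member of $\mathcal K$ into $\mathcal W$ independently with probability $q$.

Let $Y$ have at least $a/12$ terms on each side. For large $a$ we have $k\le a/24$, so $|\mathcal K[Y]|\ge24^{-2k}|\mathcal K|$. Thus $|\mathcal W[Y]|$ has expectation at least $10a$. By Chernoff's bounds,
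$$\tfrac12\,q\,|\mathcal K[Y]|\le|\mathcal W[Y]|\le2q\,|\mathcal K[Y]|\tag{1}$$
fails with probability at most $2e^{-10a/8}$.

Each term lies in at least $|\mathcal K|/a$ members of $\mathcal K$, so it lies in no member of $\mathcal W$ with probability at most $e^{-10a}$. There are at most $2^a$ sets $Y$, and $a$ terms. We can therefore fix a family $\mathcal W$ with union $X$ that satisfies (1) for all these $Y$. Taking $Y=X$ gives $|\mathcal W|\le20a\cdot24^{2k}=a^{O(1)}$.

Condition (C1) follows from (1). Every member has $2k$ terms, so fewer than $4kb$ terms are heavy for any non-empty $F$. This gives (C3).

For (C2), let the given side of the large set $Y$ have $y$ terms, and suppose that the members of $F$ cover at most half of them. Then $F\subseteq\mathcal W[Y']$ for some $Y'\subseteq Y$ that keeps $\lceil y/2\rceil$ terms of that side and all of the other side. By (1),
$$\mu_Y(F)\le2\,\frac{|\mathcal K[Y']|}{|\mathcal K[Y]|}\le2\left(\frac23\right)^k\le2a^{-7/2}<\frac\delta2$$
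for large $a$, a contradiction. So the members of $F$ cover more than half of the side. A random $b$-set misses them all with probability at most $2^{-b}\le a^{-2}$. □

*Proof of Proposition 4.* Let $\mathcal W$ be either family of Lemma 5. For large $a$, the numbers $M$ and $R$ of Lemma 4 are positive. Since $MR/2\le a^3$, the number of schemes of length at most $MR/2$ is at most
$$\Gamma=\big(1+p(p+1)2^{|\mathcal W|}\big)^{a^3}.$$

Draw $\lfloor\log\Gamma\rfloor+1$ independent orders from the distribution of Lemma 4. Each such scheme serves all of them with probability less than $1/\Gamma$. Hence there is a set $\Pi$ of $O(a^3(|\mathcal W|+\log p))$ orders such that no scheme of length at most $MR/2$ serves all of $\Pi$.

The network $\mathcal N(\mathcal W,\Pi)$ has size $|\mathcal W|\,a^{O(1)}$. By Lemma 3, every monotone execution on it that returns $\mathit{ans}(t)$ has more than
$$\frac{MR}2-1=\Omega\left(\frac{pa^2}{b^3h}\right)$$
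messages. The product $b^3h$ is constant for the first family and $O(\log^5a)$ for the second. □

Semi-naive evaluation omits from a payload the objects already sent for the same term to the same peer. Putting them back gives a monotone execution with the same number of messages, so Proposition 4 applies to it as well.

**Corollary 1.** Consider networks with $p\ge2$ peers and $a$ exported terms, where $p$ divides $a$, and with no bound on their size.

1. The worst-case number of messages needed by monotone executions is $\Theta(pa^2)$.
2. Let $p\le a^{1-\varepsilon}$ for a fixed $\varepsilon>0$. Let headers be limited to $|\mathit{Obj}|$ bits, with enough objects for the headers of Sliced to fit. Then the worst-case number of messages needed by deterministic asynchronous procedures is $\Theta(pa\log a)$.

*Proof.* Combine Propositions 1 and 4 for the first part, and Propositions 2 and 3 for the second. □

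## 6 Related work

The closest works are [14] and [15]. The latter compares five architectures by simulation, using either direct evaluation or rewriting. For richer languages, Calvanese et al. [3] ship the relevant stored extensions to the querying peer, so the number of sets sent grows with the local terminologies. Franconi et al. [7] propagate new answers until a fixpoint is reached. In the present model this is the semi-naive method discussed before Corollary 1.

The ingredients of Sliced are known. Announcing one newly derived item at a time is the folklore protocol for two-party reachability. Slices are the bit-sliced indexes of O'Neil and Quass [16], and the local closure is that of Dowling and Gallier [4]. Proposition 2 combines them so that one fixed schedule of set-valued messages serves all objects at once. The gain is in the number of sets sent. We do not claim a gain over semi-naive evaluation in latency or in the total number of object identifiers sent.

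Proposition 3 is a fooling-set argument [13], summed over the peers; multiparty bounds of this kind appear in [5]. Hajnal, Maass and Turán [10] proved that two-party connectivity on $n$ vertices has deterministic communication complexity $\Theta(n\log n)$. Braverman et al. [2] and Woodruff and Zhang [19] proved message-passing lower bounds that grow linearly with the number of parties, for set disjointness and for graph problems. Arguments that apply to arbitrary messages cannot give Proposition 4, because Sliced solves the same instances with $O(pa\log a)$ messages.

The proof of Proposition 4 draws on several ideas. Following a positive and a negative input through a monotone computation goes back to Karchmer and Wigderson [12]. Discarding a few negative inputs at each step is in the spirit of Razborov's method of approximations [18]. Conditions (W1) and (W3) say that a scheme is a rectangle decision list, or overlay, for the function $\mathit{own}$. Such lists are studied in [9, 11, 17]. Condition (W2) adds the constraint on recipients that yields the factor $p$.

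Making a fixed schedule wait for each step of a random order is the idea behind Eppstein's lower bounds for non-adaptive shortest-path relaxation [6]. Frisk et al. [8] recently proved that iteration is optimal among relaxation algorithms for linear Datalog programs over semirings. In such algorithms the steps are updates prescribed by the program. A payload in Definition 4 may instead be any monotone combination of what its sender holds, and need not be the extension of any term. To our knowledge, no earlier lower bound covers such messages.

## 7 Conclusions

A query to a network of taxonomy-based sources can be answered with $O(pa\log a)$ set-valued messages. Under the assumptions of Corollary 1, this is optimal. Evaluation by unions and intersections has worst-case cost $\Theta(pa^2)$. So, although neither the rules nor the queries contain negation, an optimal procedure has to send sets that depend non-monotonically on the data.

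Three questions remain open. On networks of polynomial size, the monotone bounds differ by a factor $\log^5a$. When $p$ is close to $a$, Propositions 2 and 3 do not match. Finally, Proposition 3 does not cover randomized procedures.

## References

[1] S. Abiteboul, R. Hull, V. Vianu. *Foundations of Databases*. Addison-Wesley, 1995.

[2] M. Braverman, F. Ellen, R. Oshman, T. Pitassi, V. Vaikuntanathan. Tight bounds for set disjointness in the message passing model. arXiv:1305.4696, 2013.

[3] D. Calvanese, G. De Giacomo, M. Lenzerini, R. Rosati. Logical foundations of peer-to-peer data integration. *PODS*, 2004.

[4] W. F. Dowling, J. H. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *Journal of Logic Programming* 1(3), 1984.

[5] P. Ďuriš, J. D. P. Rolim. Lower bounds on the multiparty communication complexity. *Journal of Computer and System Sciences* 56(1), 1998.

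[6] D. Eppstein. Lower bounds for non-adaptive shortest path relaxation. *WADS*, 2023.

[7] E. Franconi, G. Kuper, A. Lopatenko, I. Zaihrayeu. A distributed algorithm for robust data sharing and updates in P2P database networks. *EDBT Workshop on Peer-to-Peer Computing and Databases*, 2004.

[8] S. Frisk, S. Im, P. Koutris, B. Moseley, H. Ngo, K. Pruhs, H. Zhao. Optimal convergence of iterative methods for Datalog°. arXiv:2610.04062, 2026.

[9] M. Göös, P. Kamath, T. Pitassi, T. Watson. Query-to-communication lifting for $\mathrm P^{\mathrm{NP}}$. ECCC Report TR17-024, 2017.

[10] A. Hajnal, W. Maass, G. Turán. On the communication complexity of graph properties. *STOC*, 1988.

[11] R. Impagliazzo, R. Williams. Communication complexity with synchronized clocks. *CCC*, 2010.

[12] M. Karchmer, A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics* 3(2), 1990.

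[13] E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[14] C. Meghini, Y. Tzitzikas, A. Analyti. Query evaluation in P2P systems of taxonomy-based sources: algorithms, complexity, and optimizations. arXiv:0709.3034, 2007.

[15] C. Meghini, Y. Tzitzikas, V. Coltella, A. Analyti. Query processing in distributed, taxonomy-based information sources. arXiv:1109.2425, 2011.

[16] P. O'Neil, D. Quass. Improved query performance with variant indexes. *SIGMOD*, 1997.

[17] P. Papakonstantinou, D. Scheder, H. Song. Overlays and limited memory communication. *CCC*, 2014.

[18] A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR* 281(4), 1985.

[19] D. P. Woodruff, Q. Zhang. When distributed computation is communication expensive. arXiv:1304.4636, 2013.
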